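\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1.2in, left=1.1in, right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Efficient B-spline Covariance Estimation\\ for Sparsified Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Meng and Zhou compare the sample mean and covariance of $n$ smooth random curves with those of their least squares spline fits. Their main theorem bounds the uniform differences by $o_{a.s.}(n^{-1/2})$ and $\mathcal{O}_p(n^{-1/2})$, respectively. We give a short, self-contained proof. The spline error is bounded by inserting a Taylor remainder into a geometric series, and one application of the strong law of large numbers finishes the argument. No spline approximation theorem, sup-norm stability theorem or maximal inequality is used. The proof needs only second moments and gives $o_{a.s.}(n^{-1/2})$ for both differences. We also make explicit the conventions on which the theorem depends, and show that its companion for random sparsification is false as stated.
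\end{abstract}

\section{Introduction}

This paper aims to explain, by elementary means, why compressing curves into spline coefficients has a negligible effect on their sample covariance. The setting is that of \citet{ZMZ}, cited below as ZMZ.

Node $i$, for $1\le i\le n$, records the values $x_{ij}=x_i(j/d)$, $1\le j\le d$, of a continuous random curve on $[0,1]$. The curves are i.i.d., with Karhunen--Lo\`eve expansion
\begin{equation}\label{model}
x_i(t)=m(t)+\sum_{k=1}^\infty \xi_{ik}\phi_k(t).
\end{equation}
Here $m$ is the mean function, and the eigenfunctions $\phi_k$ of the covariance are scaled so that the centered scores $\xi_{ik}$ have variance one. Each node replaces its data by a least squares spline with $J_s$ equally spaced interior knots.

\subsection{Main contribution}

We reprove Theorem 4 of ZMZ, which says that the resulting B-spline estimators are asymptotically equivalent to the sample estimators without sparsification. We take this to be their main theorem: it is the equivalence announced in their introduction, and their later results on spatial weights and principal components are deduced from it.

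Their proof imports the uniform error bound for a spline fit from \citet[Lemma A.4]{Cao12}. It then controls the worst of the $n$ curves by Borel--Cantelli arguments and expands the covariance error term by term. We simplify both the imported part and the probabilistic part.

The usual route to the imported bound has two separate components: the construction of a good spline approximant, and the boundedness of the least squares projection in the supremum norm. We need neither. The inverse of the Gram matrix is a geometric series, and the $k$th term of the fit at $t$ involves only data within $\mathcal{O}(k/J_s)$ of $t$. Taylor's formula at $t$ bounds each term, and the bounds are summable.

For the probabilistic part, both estimators are averages, so the worst curve is irrelevant. Their errors are bounded by a deterministic factor times averages of i.i.d.\ real variables. This removes the need for moments of order above four, weakens the lower bound on $J_s$, and gives an almost sure rate for the covariance.

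Section~\ref{SEC:result} states the results and Section~\ref{SEC:con} discusses their scope. The whole proof of the main theorem is in Appendices~\ref{APP:not} and~\ref{APP:main}. It does not use the two supplementary propositions proved after it.

\subsection{Related work}

Spline estimation of the mean of dense functional data is studied by \citet{Cao12}. \citet{Wang19} fit each trajectory separately and prove oracle efficiency for a stationary covariance; their setting is the closest precursor of ZMZ. For uniform approximation by splines see \citet{dB68,dB01}. For sup-norm bounds on spline projections see \citet{dB76}, who builds on work of Douglas, Dupont and Wahlbin. \citet{Huang03} uses such bounds to control the bias of spline regression.

The ingredients of our proof are classical. Exponential decay for inverses of band matrices is due to \citet{Demko77}, and \citet{DMS84} obtain it by approximating the inverse with polynomials in the matrix. Our geometric series is the simplest form of that idea. Comparing an empirical Gram matrix with its integral version is standard \citep{Zhou98}. Subtracting a Taylor polynomial is the usual bias argument for local polynomial estimators \citep[Chapter 1]{Tsy09}, and \citet{GN10} treat spline projections on the line as exponentially localized kernels. In functional data, \citet{BH24} use weights that reproduce polynomials, together with moments of a random H\"older constant. Our contribution is to combine these ideas into one direct estimate. The bound in Lemma~\ref{LEM} is itself known.

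\section{Main results}\label{SEC:result}

The estimators based on the complete curves are
\begin{equation}\label{bar}
\bar m(t)=\frac1n\sum_{i=1}^n x_i(t),\qquad
\bar G(t,t')=\frac1n\sum_{i=1}^n\{x_i(t)-\bar m(t)\}\{x_i(t')-\bar m(t')\}.
\end{equation}
Fix an integer $q\ge1$ and $\mu\in(0,1]$, and put $p^*=q+\mu$. Let $\mathcal{H}^{(q,\mu)}$ consist of the functions $f\in C^q[0,1]$ with
\[
\|f\|_{q,\mu}=\sup_{t\ne t'}\frac{|f^{(q)}(t)-f^{(q)}(t')|}{|t-t'|^\mu}<\infty,
\]
and write $\|f\|_*=\|f\|_\infty+\|f\|_{q,\mu}$. Limits are taken as $d\to\infty$, with $n=n(d)$ and $J_s=J_s(d)$.

\medskip
\noindent\textbf{Assumption A:} $m$ and all $\phi_k$ lie in $\mathcal{H}^{(q,\mu)}$, and $\sum_k\|\phi_k\|_*<\infty$.

\smallskip
\noindent\textbf{Assumption B:} The sequences $(\xi_{ik})_{k\ge1}$ are i.i.d.\ over $i$, and $\E\xi_{ik}^2=1$.

\smallskip
\noindent\textbf{Assumption C:} $n\to\infty$ and $n^{1/2}J_s^{-p^*}\to0$.
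\medskip

These are weaker than Assumptions 1--6 of ZMZ. Assumption A is contained in their Assumptions 1 and 4, and B in their model and Assumption 5. Their Assumptions 3 and 6 require that $n\to\infty$, that $n=\mathcal{O}(d^\theta)$, and that $J_s$ equal $d^\gamma$ up to a factor $\mathcal{O}(\log^{\tau}d)$, where
\begin{equation}\label{gamma}
\gamma p^*>\theta/2+2\theta/r_0
\end{equation}
and $r_0>4$ is the order of their moment condition. Then $n^{1/2}J_s^{-p^*}=\mathcal{O}(d^{\theta/2-\gamma p^*}\log^{\tau p^*}d)\to0$, which is C.

\subsection{Fix-Sparsification}

\textbf{B-spline estimator.} Let $\mathcal{S}$ be the space of splines of order $p$ with interior knots $\ell/(J_s+1)$, $1\le\ell\le J_s$. Its elements are the functions in $C^{p-2}[0,1]$ that are polynomials of degree less than $p$ between knots. Define
\[
Pf=\operatorname*{argmin}_{g\in\mathcal{S}}\sum_{j=1}^d\{f(j/d)-g(j/d)\}^2,\qquad h_i=Px_i .
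\]
The estimators $\hat m$ and $\hat G$ are given by \eqref{bar} with $h_i$ in place of $x_i$.

Three conventions of ZMZ do not appear in their numbered assumptions, and we adopt them.
\begin{itemize}
\item[(i)] The fits $h_i$ are not multiplied by $d/J_s$. Their text refers back to formulas containing this factor, but their proof uses the estimators just defined.
\item[(ii)] The spline order satisfies $p\ge p^*$, as in their default choice $p=p^*=4$.
\item[(iii)] $J_s=o(d)$, written $J_s\ll d$ in their Section 2.2.
\end{itemize}
The last two are also part of Assumption (A6) of \citet{Wang19}.

\begin{theorem}[B-spline estimation error]\label{THM}
Under Assumptions A--C and conventions (i)--(iii), the fits are unique for all large $d$, and
\[
\sup_{t\in[0,1]}|\hat m(t)-\bar m(t)|+\sup_{t,t'\in[0,1]}|\hat G(t,t')-\bar G(t,t')|
=\mathcal{O}_{a.s.}\big(J_s^{-p^*}\big)=o_{a.s.}\big(n^{-1/2}\big).
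\]
\end{theorem}

This contains both conclusions of Theorem 4 of ZMZ. The next result shows that none of the conventions can simply be omitted, although the third can be relaxed.

\begin{proposition}[Role of the conventions]\label{PROP:conv}
\textup{(a)} Theorem~\ref{THM} remains true with (iii) replaced by $\limsup J_s/d<1$.

\textup{(b)} If any one of (i)--(iii) is dropped, the conclusion $\|\hat m-\bar m\|_\infty=o_{a.s.}(n^{-1/2})$ can fail under Assumptions 1--6 of ZMZ, even when the fits are unique.
\end{proposition}

\subsection{Random-Sparsification}

In this subsection $x_i$ and $\bar m$ are vectors of grid values, and $\bar G$ is a $d\times d$ matrix. Let $\delta_{ij}$ be indicators with mean $\alpha=J_s/d$, independent across nodes and independent of the data. The Random-knots estimator $\hat G^{R}$ is the sample covariance matrix, with divisor $n$, of the vectors $(\delta_{ij}x_{ij}/\alpha)_{j=1}^d$. Theorem 1 of ZMZ asserts the rate $\mathcal{O}_p(n^{-1/2})$ for $\hat G^R-\bar G$, and the identity
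\begin{equation}\label{claimed}
\E\|\hat G^{R}-\bar G\|_F^2=\frac{\alpha^{-2}-1}{n^2}\sum_{i=1}^n|x_i-\bar m|^4,
\end{equation}
where $\|\cdot\|_F$ and $|\cdot|$ are the Frobenius and Euclidean norms. Both assertions fail because of a bias on the diagonal, familiar from covariance estimation with missing entries \citep{Lou14}.

\begin{proposition}[Random-knots bias]\label{PROP:rand}
There is a model satisfying Assumptions 1--6 of ZMZ in which \eqref{claimed} fails and $\hat G^R-\bar G$ does not tend to zero in probability, either in operator norm or in the norm $d^{-1}\|\cdot\|_F$.

On the other hand, let $(\delta'_{ij})$ be an independent copy of $(\delta_{ij})$. For any fixed data, \eqref{claimed} holds with $\hat G^R$ replaced by
\[
\tilde G_{jj'}=\frac1{n\alpha^2}\sum_{i=1}^n\delta_{ij}\delta'_{ij'}(x_{ij}-\bar m_j)(x_{ij'}-\bar m_{j'}).
\]
\end{proposition}

The counterexample also applies to Theorem 2 of ZMZ, which reduces to their Theorem 1 when the spatial weight function is constant.

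\section{Conclusions and limitation}\label{SEC:con}

The efficiency of the B-spline estimators follows from one deterministic lemma and the strong law. The proof uses the equally spaced knots and noiseless observations of the ZMZ model. Measurement errors would add a term that we have not studied.

If each node is counted as supplying every coordinate of its fitted curve with probability one, the spatial weights of ZMZ equal one, and Theorem~\ref{THM} also gives their Theorem 5. We make no claim for other readings of those weights, and we do not revisit their perturbation analysis of principal components. The estimator $\tilde G$ needs $\bar m$ in advance and serves only to explain formula \eqref{claimed}.

\begin{thebibliography}{99}

\bibitem[Berger and Holzmann(2024)]{BH24}
M.~Berger and H.~Holzmann. Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641, 2024.

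\bibitem[Cao et~al.(2012)]{Cao12}
G.~Cao, L.~Yang and D.~Todem. Simultaneous inference for the mean function based on dense functional data. \emph{J. Nonparametr. Stat.}, 24:359--377, 2012.

\bibitem[de~Boor(1968)]{dB68}
C.~de~Boor. On uniform approximation by splines. \emph{J. Approx. Theory}, 1:219--235, 1968.

\bibitem[de~Boor(1976)]{dB76}
C.~de~Boor. A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. \emph{Math. Comp.}, 30:765--771, 1976.

\bibitem[de~Boor(2001)]{dB01}
C.~de~Boor. \emph{A Practical Guide to Splines}, revised edition. Springer, 2001.

\bibitem[Demko(1977)]{Demko77}
S.~Demko. Inverses of band matrices and local convergence of spline projections. \emph{SIAM J. Numer. Anal.}, 14:616--619, 1977.

\bibitem[Demko et~al.(1984)]{DMS84}
S.~Demko, W.~F. Moss and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.

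\bibitem[Gin\'e and Nickl(2010)]{GN10}
E.~Gin\'e and R.~Nickl. Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. \emph{Bernoulli}, 16:1137--1163, 2010.

\bibitem[Huang(2003)]{Huang03}
J.~Z. Huang. Local asymptotics for polynomial spline regression. \emph{Ann. Statist.}, 31:1600--1635, 2003.

\bibitem[Lounici(2014)]{Lou14}
K.~Lounici. High-dimensional covariance matrix estimation with missing observations. \emph{Bernoulli}, 20:1029--1058, 2014.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang et~al.(2019)]{Wang19}
J.~Wang, G.~Cao, L.~Wang and L.~Yang. Simultaneous confidence band for stationary covariance function of dense functional data. arXiv:1903.05522, 2019.

\bibitem[Zheng et~al.(2025)]{ZMZ}
S.~Zheng, F.~Meng and J.~Zhou. Efficient covariance estimation for sparsified functional data. arXiv:2511.18237, 2025.

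\bibitem[Zhou et~al.(1998)]{Zhou98}
S.~Zhou, X.~Shen and D.~A. Wolfe. Local asymptotics for regression splines and confidence regions. \emph{Ann. Statist.}, 26:1760--1782, 1998.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Additional Notations}\label{APP:not}

Put $N=J_s+1$ and $D=d/N$. The intervals $((\nu-1)/N,\nu/N]$, $1\le\nu\le N$, are called cells. Let $B$ be the cardinal B-spline of order $p$, that is, the $p$-fold convolution of the indicator of $[0,1]$. It is supported on $[0,p]$. The only fact about splines needed for Theorem~\ref{THM} is that
\[
b_\ell(t)=B(Nt-\ell+p),\qquad 1\le\ell\le N+p-1,
\]
restricted to $[0,1]$, form a basis of $\mathcal{S}$ \citep[Chapter IX]{dB01}. ZMZ use repeated boundary knots, which gives another basis of the same space and hence the same fit $P$.

Let $\bb(t)$ be the column vector $(b_\ell(t))_\ell$, and let $\bB$ be the matrix with rows $\bb(j/d)^\top$, $1\le j\le d$. Each $b_\ell$ is supported on an interval of length $p/N$, and the basis looks the same on every cell:
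\begin{equation}\label{cell}
\bb\Big(\frac{\nu-1+u}{N}\Big)^{\!\top}c=\beta(u)^\top c^{[\nu]},\qquad 0\le u\le1,
\end{equation}
where $\beta(u)=(B(u+p-1),\dots,B(u))^\top$ and $c^{[\nu]}=(c_\nu,\dots,c_{\nu+p-1})^\top$. The $p$ entries of $\beta$ are polynomials on $[0,1]$. They are linearly independent, because by \eqref{cell} they span all polynomials of degree less than $p$.

\subsection{Proof of Theorem \ref{THM}}\label{APP:main}

\begin{lemma}\label{LEM}
Let $p\ge p^*$. There are constants $D_p\ge1$ and $C_p$, depending only on $p$, such that for $D\ge D_p$ the fit is unique and
\[
\|Pf-f\|_\infty\le C_pN^{-p^*}\|f\|_{q,\mu}\qquad\text{for all } f\in\mathcal{H}^{(q,\mu)}.
\]
\end{lemma}

\noindent\textsc{Proof.}
\emph{The Gram matrix.} The $p\times p$ matrix $H=\int_0^1\beta(u)\beta(u)^\top du$ is positive definite and depends only on $p$. Choose $a,A>0$ so that its eigenvalues lie in $(a,A/p)$. Grouping the design points by cell, \eqref{cell} gives
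\[
|\bB c|^2=D\sum_{\nu=1}^N (c^{[\nu]})^\top H_\nu\, c^{[\nu]},\qquad H_\nu=\frac1D\sum_u\beta(u)\beta(u)^\top,
\]
where $u$ runs over the points of the grid $D^{-1}\mathbb{Z}-\nu+1$ in $(0,1]$. Each $H_\nu$ is a Riemann sum for $H$, with error $\mathcal{O}(1/D)$ whatever the offset of the grid. So its eigenvalues also lie in $(a,A/p)$ once $D\ge D_p$. Every $c_\ell$ occurs in at least one and at most $p$ of the blocks $c^{[\nu]}$. Hence
\begin{equation}\label{gram}
aD|c|^2\le|\bB c|^2\le AD|c|^2 .
\end{equation}
The fit is therefore unique, and $M=I-\bB^\top\bB/(AD)$ has operator norm at most $\rho=1-a/A<1$.

\smallskip
\emph{The series.} Fix $t\in[0,1]$, and let $r$ be $f$ minus its Taylor polynomial of degree $q$ at $t$. Then $|r(s)|\le\|f\|_{q,\mu}|s-t|^{p^*}$ for $s\in[0,1]$. The Taylor polynomial is fixed by $P$, since $q<p$. Writing $\mathbf{r}=(r(j/d))_{j=1}^d$ and expanding $(I-M)^{-1}$, we get
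\[
Pf(t)-f(t)=\bb(t)^\top(\bB^\top\bB)^{-1}\bB^\top\mathbf{r}
=\frac1{AD}\sum_{k=1}^\infty v_k^\top\mathbf{r},\qquad v_k=\bB M^{k-1}\bb(t).
\]
By \eqref{cell} and \eqref{gram}, $|v_k|\le b\sqrt{AD}\,\rho^{k-1}$, where $b=\max_{0\le u\le1}|\beta(u)|$.

The entry $M_{\ell\ell'}$ vanishes unless the supports of $b_\ell$ and $b_{\ell'}$ meet. Thus the $j$th entry of $v_k$ vanishes unless a chain of $k$ supports joins $t$ to $j/d$, which forces $|j/d-t|\le kp/N$. There are at most $2kpD+1\le3kpD$ such $j$, and each has $|r(j/d)|\le\|f\|_{q,\mu}(kp/N)^{p^*}$. By the Cauchy--Schwarz inequality,
\[
|Pf(t)-f(t)|\le N^{-p^*}\|f\|_{q,\mu}\cdot b\sqrt{3/A}\,\sum_{k=1}^\infty(kp)^{p+1/2}\rho^{k-1}.
\]
The series converges, and $b$, $A$, $\rho$ depend only on $p$. \qed

\medskip
\noindent\textsc{Proof of the theorem.}
Put $W_i=\|m\|_*+\sum_k|\xi_{ik}|\,\|\phi_k\|_*$. These variables are i.i.d.\ and do not depend on $d$. By Minkowski's inequality, $(\E W_1^2)^{1/2}\le\|m\|_*+\sum_k\|\phi_k\|_*<\infty$. In particular the series \eqref{model} almost surely converges uniformly, and its sum is the continuous curve $x_i$.

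For large $d$ we have $D\ge D_p$. Since $P$ is a linear function of finitely many point values, Lemma~\ref{LEM} applies to \eqref{model} term by term. With $e_i=h_i-x_i$ and $\varepsilon=C_pN^{-p^*}$, we obtain
\[
\|x_i\|_\infty\le W_i,\qquad \|e_i\|_\infty\le\varepsilon W_i .
\]
The sample covariance $\cov(y,z)=n^{-1}\sum_i(y_i-\bar y)(z_i-\bar z)$ is bilinear on $\mathbb{R}^n$. It satisfies $|\cov(y,z)|\le|y||z|/n$, because centering does not increase the Euclidean norm. Writing $x(t)=(x_i(t))_{i=1}^n$, and likewise $h(t)$ and $e(t)$, we have
\[
\hat G(t,t')-\bar G(t,t')=\cov\big(e(t),x(t')\big)+\cov\big(h(t),e(t')\big).
\]
Therefore
\[
\|\hat m-\bar m\|_\infty+\|\hat G-\bar G\|_\infty\le\frac{\varepsilon}{n}\sum_{i=1}^n\big\{W_i+(2+\varepsilon)W_i^2\big\}.
\]
Assumption C gives $\varepsilon=o(n^{-1/2})$, and by the strong law the right side is $\mathcal{O}_{a.s.}(\varepsilon)$. \qed

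\subsection{Proof of Proposition \ref{PROP:conv}}

\noindent\textsc{Proof of (a).}
Fix $\eta<1$ with $1/D\le\eta$ for all large $d$. The proof above used $D\ge D_p$ only to obtain \eqref{gram} and $D\ge1$. So it suffices to prove \eqref{gram} for $1/\eta\le D<D_p$ and large $N$, with constants depending on $p$ and $\eta$. The upper bound holds because each cell contains at most $2D$ design points, so that $H_\nu$ has norm at most $2b^2$.

For the lower bound we use the Schoenberg--Whitney theorem \citep[Chapter XIII]{dB01}: if $u_1<\dots<u_L$ and $\ell-p<u_\ell<\ell$ for every $\ell$, then the matrix $(B(u_\ell-\ell'+p))_{\ell,\ell'=1}^L$ is invertible.

Choose an integer $R$ with $\sigma=R/(R+p-1)>\eta$, and put $L=R+p-1$. For $1\le\ell\le L$ fix a closed interval $U_\ell$ of length $\eta$ with
\[
U_\ell\subset((\ell-1)\sigma,\ell\sigma)\subset(\ell-p,\ell)\cap(0,R).
\]
By compactness, the smallest singular value of the above matrix is at least some $\kappa>0$ on $U_1\times\dots\times U_L$. Rescale any run of $R$ consecutive cells to $(0,R]$. The design points then have spacing $1/D\le\eta$, so each $U_\ell$ contains one. The run therefore contributes to $|\bB c|^2$ at least $\kappa^2$ times the sum of squares of its $L$ coefficients.

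Now sum over all runs. Each design point lies in at most $R$ runs, and for $N\ge R$ each coefficient belongs to at least one. Hence $|\bB c|^2\ge\kappa^2|c|^2/R\ge\kappa^2D|c|^2/(RD_p)$. \qed

\medskip
\noindent\textsc{Proof of (b).}
Take $n=d$ and $x_i(t)=m(t)+\xi_i$, where $m\in\mathcal{H}^{(q,\mu)}$ and the $\xi_i$ are independent symmetric signs. The covariance is identically one, and Assumptions 1--5 of ZMZ hold with $\theta=1$. Condition \eqref{gamma} holds whenever $\gamma p^*\ge1$. Under (i) we have $\hat m-\bar m=Pm-m$.

\emph{Without (i).} Take $m=1$, so that $h_i=x_i$, and any admissible $J_s=o(d)$. The rescaled estimator is $(d/J_s)\bar m$, which diverges, while $\bar m\to1$ almost surely.

\emph{Without (ii).} Take $p\ge2$, $m(t)=t^p$, $p^*=4p$ and $J_s=\lfloor d^{1/(4p)}\rfloor$. On each cell, $m-Pm$ is a monic polynomial of degree $p$. By scaling, $\|m-Pm\|_\infty$ is at least a positive constant times $N^{-p}\asymp n^{-1/4}$.

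\emph{Without (iii).} Take $p=p^*=2$ and $J_s=d-2$. The linear spline with values $s_0,\dots,s_{d-1}$ at the points $\ell/(d-1)$ interpolates $f$ at the design points exactly when
\[
f(j/d)=\frac jd\,s_{j-1}+\Big(1-\frac jd\Big)s_j,\qquad 1\le j\le d,
\]
the last term being absent for $j=d$. This triangular system has a unique solution, which is the fit. Multiply the $j$th equation by $(-1)^{j}\binom dj$ and sum. The right side telescopes to $-s_0$, so
\[
f(0)-Pf(0)=\sum_{j=0}^d(-1)^j\binom dj f(j/d).
\]
For $f(t)=\cos(\pi dt)$ this equals $2^d$, whereas $\|f\|_*=1+\pi^2d^2$. The uniform boundedness principle in the Banach space $(\mathcal{H}^{(1,1)},\|\cdot\|_*)$ gives a single $m$ for which $|Pm(0)-m(0)|$ is unbounded in $d$. \qed

\subsection{Proof of Proposition \ref{PROP:rand}}

\noindent\textsc{Proof.}
Let $x_i(t)=\xi_i$ with independent symmetric signs, $n=d^2$ and $J_s=\lfloor\sqrt d\rfloor$. The assumptions of ZMZ hold with $\theta=2$ and $\gamma=1/2$, since their condition for random sparsification is $\gamma\ge1-\theta/2$. We have
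\[
\alpha\hat G^R_{jj}=\frac1{n\alpha}\sum_{i=1}^n\delta_{ij}-\frac1\alpha\Big(\frac1n\sum_{i=1}^n\delta_{ij}\xi_i\Big)^2 .
\]
The first term has mean one and variance at most $1/(n\alpha)\le1/d$. The subtracted term is nonnegative with mean $1/n$. Hence $\E|\alpha d^{-1}\tr\hat G^R-1|\le d^{-1/2}+n^{-1}$. Since $0\le\bar G_{jj}\le1$ and $\alpha\to0$, the event
\[
d^{-1}\tr(\hat G^R-\bar G)\ge\frac1{2\alpha}
\]
has probability tending to one. On this event $\hat G^R-\bar G$ has operator norm at least $1/(2\alpha)$, and
\[
\|\hat G^R-\bar G\|_F^2\ge\frac{d}{4\alpha^2}\ge\frac{d^2}4 .
\]
But $|x_i-\bar m|^2\le4d$, so the right side of \eqref{claimed} is at most $16/\alpha^2$. Thus \eqref{claimed} fails for large $d$, whether or not the expectation is conditional on the data.

For $\tilde G$, the multipliers $\delta_{ij}\delta'_{ij'}/\alpha^2$ are independent over $i$, with mean one and variance $\alpha^{-2}-1$, also when $j=j'$. For fixed data it follows that
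\[
\E(\tilde G_{jj'}-\bar G_{jj'})^2=\frac{\alpha^{-2}-1}{n^2}\sum_{i=1}^n(x_{ij}-\bar m_j)^2(x_{ij'}-\bar m_{j'})^2 .
\]
Summing over $j$ and $j'$ gives \eqref{claimed} for $\tilde G$. \qed

\end{document}
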